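# How large can a designable minimum inter-event time be? Limits over all stabilizing gains for single-input unstable plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered controllers are usually built around a gain that stabilizes the plant in continuous time. The minimum inter-event time (MIET) is then enlarged by tuning the gain and the triggering rule. This paper studies how far such tuning can go for controllable single-input linear plants under static state feedback and zero-order hold. Let $\tau^*$ be the supremum of the MIET over all such gains and all triggering mechanisms that keep the state bounded. Suppose the plant has at least two poles, all real and positive. If $H$ is their sum and $S$ is the sum without the largest one, then $\tau^*$ equals $(1+\ln(H/S))/H$ up to absolute constant factors, in every dimension. Periodic sampling attains this order. For generic plants with all poles in the open right half-plane, we give an algebraic condition on the poles that is necessary and sufficient for $\tau^*=\infty$. For the standard second-order benchmark, $0.99<\tau^*<1.23$.

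**Keywords:** Event-triggered control, minimum inter-event time, fundamental limitation, total nonnegativity, invariant cone.

## 1. Introduction

When a feedback loop is closed over a network, the hardware needs some time between two transmissions. An event-triggered controller is therefore usable only if its MIET exceeds a number fixed by the platform. It is natural to ask which numbers can be reached.

Most of the literature gives sufficient conditions. The static rule of Tabuada [2] guarantees a positive MIET, and Girard [3] added an internal variable that postpones events. Borgers and Heemels [4] showed that a positive MIET can be lost under small disturbances. In [6] a waiting time is enforced, using the sampling bound of [7], and in [8] the controller and the trigger are designed together. Berneburg and Nowzari [5] introduced a countdown variable that makes the MIET of a consensus protocol designable. Chu, Huang and Sun [1] carried this idea to general systems. They describe their MIET as freely designable, and their Remark 3 proposes to enlarge it further by adjusting the Lyapunov matrices and the feedback gain.

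Much less is known about what cannot be done. There are limits on information rates [11] and on the trade-off between transmission rate and $\ell_2$ gain [12]. There is also an infinite-dimensional example in which no rule has a positive MIET [13]. An analysis of periodic sampling does not settle our question. Event triggering can achieve an average interval longer than every stabilizing period [9], and destabilizing periods can combine into a stabilizing cycle [10]. We know of no earlier upper bound on the MIET of a finite-dimensional plant that holds for all stabilizing gains and all triggering mechanisms.

This paper gives such bounds for controllable single-input plants, with static gains that are stabilizing in continuous time. The contributions are as follows.

1. For plants with at least two poles, all real and positive, we determine the largest MIET up to absolute constants. No gain and no mechanism improves on the best periodic design by more than a constant factor. In particular, the MIET of these plants is not freely designable.
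2. For generic plants with all poles in the open right half-plane, we characterize exactly when the MIET is freely designable. The necessary condition also applies to plants with stable modes.
3. In every odd dimension $n\ge5$ we give plants whose MIET is freely designable although their stabilizing sampling periods are bounded. We also locate the limit for the benchmark of [1, 2, 3] within 25%.

Section 2 formulates the problem. Section 3 treats real poles and Section 4 treats complex poles and robustness. Section 5 contains the examples, and Section 6 concludes.

**Notations.** $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\wedge^kX$ is the $k$-th exterior power of $X$. A matrix or polynomial is Hurwitz if its eigenvalues or zeros have negative real parts. A matrix is Schur if its eigenvalues lie in the open unit disc. A cone is proper if it is closed, convex, contains no line and has nonempty interior. An absolute constant depends on nothing, not even the dimension.

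## 2. Event-Triggering Mechanism

### 2.1 The closed loop

Consider
$$\dot x=Ax+Bu,\qquad u(t)=Kx(t_j),\quad t\in[t_j,t_{j+1}),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R$ and $(A,B)$ controllable. The poles are the eigenvalues of $A$. We call $K$ a *Hurwitz gain* if $A+BK$ is Hurwitz, as the Lyapunov equation in [1] requires.

Put $a(s)=\det(sI-A)$ and $p(s)=\det(sI-A-BK)$. Then
$$p(s)/a(s)=1-K(sI-A)^{-1}B,\tag{2}$$
and $K\mapsto p$ is an affine bijection onto the monic polynomials of degree $n$. With $h_j=t_{j+1}-t_j$ and $\Gamma(h)=\int_0^he^{At}dt$, we have $x(t_{j+1})=M(h_j)x(t_j)$, where
$$M(h)=e^{Ah}+\Gamma(h)BK=I+\Gamma(h)(A+BK).\tag{3}$$

### 2.2 The largest designable MIET

A *$\tau$-schedule* is a finite or infinite sequence $0=t_0<t_1<\cdots$ with all $h_j\ge\tau$. If it is finite, the last input is held forever.

A Hurwitz gain *supports* $\tau$ if, for every $x(0)$, some $\tau$-schedule makes the solution of (1) bounded. Define
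$$\tau^*=\sup\{\tau>0:\ \text{some Hurwitz gain supports }\tau\}.$$

The schedule may depend on $x(0)$ in any way. Hence $\tau^*$ bounds the MIET of every stabilizing static, dynamic, countdown or self-triggered mechanism. The MIET is *freely designable* if $\tau^*=\infty$.

Two cases are immediate. If $n=1$ and the pole is positive, then $\tau^*=\infty$, since a closed-loop pole close enough to $0$ makes $|M(h)|<1$ for any given $h$. If the gain need not be Hurwitz, discrete-time pole placement handles almost every period. The limits below thus come from asking one gain to work both in continuous time and with long holds.

## 3. The Largest MIET for Plants with Real Poles

In this section $n\ge2$ and the poles are $\lambda_1\ge\cdots\ge\lambda_n>0$. Put
$$\lambda=\lambda_1,\qquad S=\lambda_2+\cdots+\lambda_n,\qquad H=\lambda+S,\qquad\Lambda=\ln(H/S),$$
and let $h_*>0$ solve $Sh_*e^{\lambda h_*}=\pi/4$.

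**Theorem 1.** *There is an absolute constant $C$ with the following properties.*

*(i) For every $h\in(0,h_*)$, some Hurwitz gain makes $M(h)$ Schur.*

*(ii) If $H\tau>\Lambda+C\ln(2+\Lambda)$, then for every Hurwitz gain there is a nonempty open set of initial states from which every $\tau$-schedule gives an unbounded solution.*

*(iii) Consequently,*
$$h_*\le\tau^*\le Ch_*,\qquad H\tau^*\ge\pi/4,\qquad|H\tau^*-\Lambda|\le C\ln(2+\Lambda).$$

For (ii) we show that the loop overcorrects at every event, by a growing amount, whatever the timing. This requires estimates that hold for all Hurwitz gains at once.

### 3.1 Two lemmas

Fix a Hurwitz gain and define
$$G(s)=\frac{p(s)}{s\prod_{i\ge2}(s-\lambda_i)}=\sum_{k\ge0}d_ks^{-k},\qquad g(t)=\sum_{k\ge0}d_{k+1}\frac{t^k}{k!}.$$
Then $d_0=1$, and $g$ is the impulse response of $G-1$. Since $p$ has positive coefficients, all $d_k$ are positive, $d_1\ge S$, and $d_2\ge\sum_{2\le i\le j}\lambda_i\lambda_j$. Put
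$$\omega=\sqrt{d_2},\qquad\mu=\lambda_2,\qquad\nu=\mu+\omega/30,\qquad m=1800.$$
Then
$$\omega\ge\max\{\mu,\,S/\sqrt2\},\qquad g(t)\ge S+\omega^2t\quad(t\ge0).\tag{4}$$

We use two classical facts about a Hurwitz polynomial $\sum_kc_ks^{N-k}$ with $c_0=1$, where $c_k=0$ for $k\notin[0,N]$.

- All minors of the infinite matrix $(c_{2j-i})_{i,j\ge0}$ are nonnegative [14, 15].
- The polynomial $\sum_kc_{2k}y^k$ has only negative real zeros (Hermite–Biehler, see [15]).

**Lemma 1.** *For $t>0$ and $r\ge0$,*
$$g'(t)/g(t)\le\nu+m/t,\tag{5}$$
$$g(t+r)\le\frac{\sqrt2}{S}\,g(t)g(r),\tag{6}$$
$$g(t+r)\le g(t)\Big[e^{-\omega r}+\frac{\omega+\nu+m/t}{\omega^2}\,g(r)\Big].\tag{7}$$

**Proof.** Let $c_k$ be the coefficients of the Hurwitz polynomial $p(s)\prod_{i\ge2}(s+\lambda_i)$. Then
$$\sum_kd_kz^k=\frac{\sum_kc_kz^k}{\prod_{i\ge2}(1-\lambda_i^2z^2)}.\tag{8}$$
Put $\rho_k=d_{k+2}/d_k$.

*Step 1: $\rho_k$ is nonincreasing.* By (8), the matrix $(d_{2j-i})$ is the product of $(c_{2j-i})$ with upper triangular Toeplitz matrices whose first rows are geometric sequences with ratios $\lambda_2^2,\dots,\lambda_n^2$. All factors have nonnegative minors. By the Cauchy–Binet formula, so does the product. Its contiguous $2\times2$ minors give $d_kd_{k+1}\ge d_{k-1}d_{k+2}$, that is, $\rho_k\le\rho_{k-1}$.

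*Step 2: a bound on $\rho_k$.* By (8) and Hermite–Biehler,
$$\mathcal E(y):=\sum_kd_{2k}y^k=\frac{\prod_j(1+\gamma_jy)}{\prod_{i\ge2}(1-\lambda_i^2y)},\qquad\gamma_j>0.$$
Here $\omega^2=\sum_j\gamma_j+\sum_{i\ge2}\lambda_i^2$. Logarithmic differentiation gives
$$\omega^2\mathcal E-(1-\mu^2y)\mathcal E'=\sum_j\frac{\gamma_j(\gamma_j+\mu^2)\,y\,\mathcal E}{1+\gamma_jy}+\sum_{i\ge2}\frac{\lambda_i^2(\mu^2-\lambda_i^2)\,y\,\mathcal E}{1-\lambda_i^2y}.$$
The right side has nonnegative Taylor coefficients. Hence $(k+1)d_{2k+2}\le(\omega^2+k\mu^2)d_{2k}$. Together with Step 1, this yields
$$\rho_k\le\mu^2+\frac{2\omega^2}{k+1}\qquad(k\ge0).$$

*Step 3: proof of (5).* Let $N$ take the value $k\ge0$ with probability $d_{k+1}t^k/(k!\,g(t))$. Then $\mathbb EN=tg'(t)/g(t)$. Shifting the summation index gives
$$\mathbb E\big[N(N-1)/\rho_{N-1};\,N\ge2\big]=t^2.$$
For $k\ge m$, Step 2 gives $\rho_{k-1}\le\mu^2+\omega^2/900\le\nu^2$. Therefore $\mathbb E[(N-m)_+^2]\le\nu^2t^2$, and so $\mathbb EN\le m+\nu t$.

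*Step 4: proof of (6) and (7).* Put $\Omega(t)=g''(t)/g(t)=\mathbb E\rho_{N+1}$. By Step 1, $\Omega'(t)=\operatorname{Cov}(N,\rho_{N+1})/t\le0$ and $0<\Omega\le\rho_0=\omega^2$.

Thus $y(r)=g(t+r)$ satisfies $y''\le\Omega(r)y$. Since $\Omega\ge0$, we have $y\le Y$ for every $Y$ such that
$$Y''\ge\Omega Y,\qquad Y(0)\ge g(t),\qquad Y'(0)\ge g'(t).$$
The right sides of (6) and (7), as functions of $r$, meet the first two conditions. The right side of (7) meets the third by (5), because $g'(0)=\omega^2$.

For (6), the function $v=g'/g$ satisfies $v'\le\omega^2-v^2$ and $v(0)=\omega^2/d_1$. Hence $v\le\max\{\omega,\omega^2/d_1\}\le\sqrt2\,\omega^2/S$, which is the third condition. ∎

Now put $f(t)=e^{-\lambda t}g(t)$ and $\phi(h)=\int_0^hf$.

**Lemma 2.** *Suppose that $e^{\lambda\tau}\phi(\tau)>2$ and*
$$\int_t^{t+h}f\le\frac14\,\phi(h)\int_{t-\tau}^tf\qquad\text{for all }t,h\ge\tau.\tag{9}$$
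*Then there is a nonempty open set of initial states from which every $\tau$-schedule gives an unbounded solution.*

**Proof.** We describe $x(0)$ by a past input. Put $t_i=i\tau$ for $-n\le i\le-1$. Start the plant from rest at $t_{-n}$, and apply arbitrary constants $u_i$ on $[t_i,t_{i+1})$. Because the poles are real, the sampled pair $(e^{A\tau},\Gamma(\tau)B)$ is controllable [17]. Thus $(u_{-n},\dots,u_{-1})\mapsto x(0)$ is a linear bijection.

Choose a row $\ell$ with $\ell A=\lambda\ell$ and $\ell B=1$, and put $w=u+\lambda\ell x$. Between updates $\dot w=\lambda w$, so $w(t)=Y_ie^{\lambda t}$ on $[t_i,t_{i+1})$. The map $(u_i)_{i<0}\mapsto(Y_i)_{i<0}$ is triangular and bijective.

The transfer function from $u$ to $w$ is $s/(s-\lambda)$. By (2), therefore, $u-Kx=w+g*w$. This signal vanishes at each $t_j$ with $j\ge0$, so
$$Y_j=-\sum_{i=-n}^{j-1}Y_i\int_{t_j-t_{i+1}}^{t_j-t_i}f.\tag{10}$$

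Consider the conditions
$$Y_iY_{i+1}<0,\qquad|Y_{i+1}|\ge\tfrac12\phi(h_i)|Y_i|.\tag{11}$$
They hold for $-n\le i\le-2$ on a nonempty open set of initial states. Take such a state and any $\tau$-schedule. Suppose (11) holds for all $i\le j-2$, where $j\ge0$.

Let $T_i$ be the modulus of the $i$-th term in (10). For $-n<i\le j-1$, apply (9) with $t=t_j-t_i$ and $h=h_{i-1}$:
$$T_{i-1}\le\tfrac14\phi(h_{i-1})|Y_{i-1}|\int_{t-\tau}^tf\le\tfrac12|Y_i|\int_{t-h_i}^tf=\tfrac12T_i.$$
The terms in (10) alternate in sign. Hence $Y_j$ has the sign opposite to $Y_{j-1}$, and
$$|Y_j|\ge\tfrac12T_{j-1}=\tfrac12\phi(h_{j-1})|Y_{j-1}|.$$

By induction, (11) holds throughout. So $|w(t_j)|$ grows at each event by a factor of at least $e^{\lambda\tau}\phi(\tau)/2>1$. If there is a last event, $w$ grows like $e^{\lambda t}$ after it. In both cases $w$ is unbounded, and hence so is $x$. ∎

### 3.2 Proof of Theorem 1

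**Part (i).** Let $b=(\sqrt{2\lambda_2},\dots,\sqrt{2\lambda_n})^\top$, and let $L$ be lower triangular with $L+L^\top=bb^\top$. Its diagonal is $\lambda_2,\dots,\lambda_n$. Consider the plant and gain
$$\dot\xi=\lambda w,\qquad\dot\zeta=L^\top\zeta+bw,\qquad w=u+\xi,\qquad K_0x=-\xi-v,$$
where $x=(\xi,\zeta)$ and $v=b^\top\zeta$. The open-loop poles are $\lambda_1,\dots,\lambda_n$, and the closed-loop poles are $0,-\lambda_2,\dots,-\lambda_n$. Every pole is moved, so this plant is controllable. It is therefore similar to $(A,B)$.

Sample with period $h$ and put $\eta=w+v$. On $[t_j,t_{j+1})$ we have $w=-e^{\lambda(t-t_j)}v(t_j)$. Thus $\zeta$ evolves independently of $\xi$, and
$$\dot\zeta=-L\zeta+b\eta,\qquad\tfrac d{dt}|\zeta|^2=\eta^2-w^2,$$
$$\eta=\big(1-e^{-\lambda(t-t_j)}\big)w+\big(v-v(t_j)\big).\tag{12}$$

Let $\|\cdot\|$ be the $L_2(0,T)$ norm, and let $c$ denote constants independent of $T$. The energy identity gives $\|w\|\le\|\eta\|+c$. The transfer function from $\eta$ to $v$ is
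$$b^\top(sI+L)^{-1}b=1-\prod_{i\ge2}\frac{s-\lambda_i}{s+\lambda_i}.$$
On the imaginary axis its modulus is at most $\sum_{i\ge2}2\lambda_i/|s+\lambda_i|\le2S/|s|$, by telescoping. Hence $\|\dot v\|\le2S\|\eta\|+c$.

By Wirtinger's inequality on each interval, the last term of (12) has norm at most $(2h/\pi)\|\dot v\|$. This is the sampling gain used by Mirkin [16]. Therefore
$$\|\eta\|\le\big(1-e^{-\lambda h}+4Sh/\pi\big)\|\eta\|+c.$$
For $h<h_*$ the bracket is less than one. Then $\eta\in L_2(0,\infty)$ and $\zeta\to0$. Also $\xi(t_{j+1})=\xi(t_j)-(e^{\lambda h}-1)v(t_j)$. So for the gain $K_0$, the matrix $M(h)$ has a simple eigenvalue $1$, and its other eigenvalues lie in the open unit disc.

Now perturb the gain so that the closed-loop pole $0$ moves slightly to the left. The new gain is Hurwitz. The eigenvalue of $M(h)$ near $1$ stays real, and the others stay in the disc. By (3), $\det(I-M(h))=p(0)\det\Gamma(h)>0$. Hence the eigenvalue near $1$ is smaller than $1$, and $M(h)$ is Schur.

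**Part (ii).** Rescale time so that $\tau=1$; this does not change $\Lambda$. If $C$ is large enough, the hypothesis makes $H$ larger than any prescribed absolute constant and gives $H-(m+1)\ln H\ge\Lambda$. The latter inequality says that
$$Se^H\ge H^{m+2}.\tag{13}$$
We verify the hypotheses of Lemma 2. Below, $o(1)$ and $O(\cdot)$ refer to $H\to\infty$ and are uniform in $n$, the poles and the gain.

For $0\le r<1\le t$, integrating (5) gives $f(t-r)\ge f(t)e^{(\lambda-\nu)r}(1-r)^m$. Hence
$$\int_{t-1}^tf\ge Jf(t),\qquad J=\int_0^1e^{(\lambda-\nu)r}(1-r)^m\,dr.$$
For $t,h\ge1$, (6) and (7) give $\int_t^{t+h}f\le Qf(t)\phi(h)$, where
$$Q=\min\Big\{\frac{\sqrt2}{S},\ \frac1{(\lambda+\omega)\phi(1)}+\frac{\omega+\nu+m}{\omega^2}\Big\}.$$
So (9) holds if $Q\le J/4$.

By (4), $\lambda+\omega\ge H/\sqrt2$ and $\nu\le31\omega/30$. Moreover,
$$\phi(1)\ge\omega^2\int_0^1re^{-(\lambda+\omega)r}dr=(1-o(1))\frac{\omega^2}{(\lambda+\omega)^2}.$$
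It follows that $Q\le(1+o(1))(\lambda+4\omega)/\omega^2$. There are three cases.

*Case 1: $\omega\ge\lambda/2$.* Then $\omega\to\infty$ and $Q\le(6+o(1))/\omega$. Since $\mu\le\lambda$, we have $\lambda-\nu\ge-\omega/30$, and so $J\ge(30-o(1))/\omega$. Thus $Q/J\le1/5+o(1)$.

*Case 2: $1\le\omega<\lambda/2$.* Then $\lambda\to\infty$, $Q=O(\lambda)$ and $\lambda-\nu\ge0.48\lambda$. Integrating over $[1/4,1/2]$ gives $J\ge2^{-m-2}e^{0.12\lambda}$. Thus $Q/J=o(1)$.

*Case 3: $\omega<1$.* Then $S<2$ and $\nu<2$, so $\lambda-\nu\ge H-4$. Integrating over $1/H\le1-r\le2/H$ gives $J\ge H^{-m-1}e^{H-6}$. Using $Q\le\sqrt2/S$ and (13), we get $Q/J=O(1/H)$.

It remains to check that $e^\lambda\phi(1)>2$. In Cases 1 and 2, (4) gives $e^\lambda\phi(1)\ge\omega^2e^{\lambda/2}/8\to\infty$. In Case 3, (4) and (13) give $e^\lambda\phi(1)\ge S(e^\lambda-1)/\lambda\to\infty$. Lemma 2 now proves (ii).

**Part (iii).** Parts (i) and (ii) give $Hh_*\le H\tau^*\le\Lambda+C\ln(2+\Lambda)$. Put $X=Hh_*$.

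If $X\le1$, then $y\mapsto(X-y)e^y$ decreases for $y\ge0$, so $\pi/4=(X-\lambda h_*)e^{\lambda h_*}\le X$. Hence $X\ge\pi/4$ in all cases.

Also $\pi/4\le Sh_*e^X=Xe^{X-\Lambda}$, so $\Lambda\le X+\ln(4X/\pi)$. This gives $X\ge\Lambda/2$ and $X\ge\Lambda-2\ln(2+\Lambda)$. All claims follow after enlarging $C$. ∎

**Remark 1.** For $n$ equal poles $\lambda$, the limit $\tau^*$ has order $1/(n\lambda)$. As $S/H\to0$, the ratio $\tau^*/h_*$ tends to $1$ uniformly in $n$. In that regime periodic sampling is asymptotically optimal among all mechanisms.

**Remark 2.** The value of $C$ given by the proof is very large, and we have not tried to reduce it. The gains built in (i) have a pole near the origin, so no decay rate is claimed for them. Requiring a decay rate can only lower the attainable MIET.

## 4. Freely Designable MIET for Plants with Complex Poles

### 4.1 Characterization

Let $n\ge2$, and factor $a=q_0q_1\cdots q_l$ into monic real irreducible polynomials. Let the roots of $q_j$ be $\alpha_j\pm i\beta_j$, where $\beta_j>0$ if $q_j$ is quadratic and $\beta_j=0$ if it is linear. We assume that
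$$\alpha_0>\alpha_1>\cdots>\alpha_l>0,\qquad\text{and the nonzero }\beta_j\text{ are distinct.}\tag{14}$$
This holds on an open dense subset of the plants whose poles all have positive real part.

**Theorem 2.** *Under (14), the following are equivalent.*

*(a) $\tau^*=\infty$.*

*(b) There is a nonzero real polynomial $r$, of degree less than $n$ and with no zero in $\operatorname{Re}s>0$, such that for each $j=1,\dots,l$ the residues of $r/a$ at the roots of $q_j$ sum to zero.*

*(c) For every $\tau>0$ there are a Hurwitz gain and $h_1,\dots,h_N\ge\tau$ with $M(h_N)\cdots M(h_1)=0$.*

It is convenient to let $p$ be any real polynomial of degree at most $n$, and to write
$$p(s)/a(s)=c-\kappa(sI-A)^{-1}B.$$
The pair $(c,\kappa)$ is linear in $p$. If $c\ne0$, the corresponding gain is $K=\kappa/c$.

The first lemma does not need (14). It allows stable and repeated poles.

**Lemma 3.** *Let $\alpha_0>0$ be the largest real part of a pole, and suppose $\tau^*=\infty$. Then there is a nonzero real polynomial $p$, of degree at most $n$ and with no zero in $\operatorname{Re}s>0$, with the following property. For every $\alpha\in(0,\alpha_0)$ that is not the real part of a pole, the residues of $p(s)/(sa(s))$ in $\operatorname{Re}s<\alpha$ sum to zero.*

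**Proof.** Take Hurwitz gains supporting a sequence $\tau\to\infty$, and scale their characteristic polynomials to unit norm. A subsequence converges to some $p\ne0$. By Hurwitz's theorem, $p$ has no zero in $\operatorname{Re}s>0$.

Fix $\alpha$ and split $x=(x_U,x_V)$ according to the poles to the right and to the left of $\operatorname{Re}s=\alpha$. The residue sum in question equals $\Sigma=c+\kappa_UA_U^{-1}B_U$.

For a gain in the subsequence, choose $x(0)\ne0$ with $x_V(0)=0$, and a $\tau$-schedule with bounded solution. Put
$$u_j=Kx(t_j),\qquad y_j=x_U(t_j)+A_U^{-1}B_Uu_j,\qquad W=\sup_je^{-\alpha t_j}\big(|x(t_j)|+|u_j|\big).$$
Then $0<W<\infty$. The dynamics give
$$y_j=e^{-A_Uh_j}\big(x_U(t_{j+1})+A_U^{-1}B_Uu_j\big),$$
$$x_V(t_{j+1})=e^{A_Vh_j}x_V(t_j)+\Gamma_V(h_j)B_Vu_j.$$
If $t_j$ is the last event, boundedness forces $y_j=0$. Hence, for all $j$,
$$|y_j|+|x_V(t_j)|\le\delta(\tau)\,We^{\alpha t_j},$$
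where $\delta(\tau)$ does not depend on the gain and tends to $0$ as $\tau\to\infty$.

The feedback law $cu_j=\kappa x(t_j)$ can be written as $\Sigma u_j=\kappa_Uy_j+\kappa_Vx_V(t_j)$. Suppose $\Sigma\ne0$ at the limit $p$. Then far along the subsequence $|\Sigma|$ is bounded below and $\kappa$ is bounded. So $u_j$, and with it $x(t_j)$, is $O(\delta(\tau))We^{\alpha t_j}$. This gives $W\le O(\delta(\tau))W$, a contradiction. ∎

Common invariant cones are a known obstruction to zero products [18]. The next lemma is a converse for our connected family. It is in the spirit of the theory of semigroup actions on Grassmannians [19], but its proof is direct.

**Lemma 4.** *Let all poles have positive real part, and let $K$ be a Hurwitz gain. Suppose that no product of matrices $M(h)$ with $h\ge\tau$ is zero. Then there are $k\in\{1,\dots,n\}$, a sign $\epsilon$, and a proper cone in $\wedge^k\mathbb R^n$ that is invariant under $\epsilon\wedge^kM(h)$ for all $h\ge\tau$.*

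**Proof.** *Step 1: for each $k$, the maps $\wedge^kM(h)$, $h\ge\tau$, have no nontrivial common invariant subspace.* By analyticity, such a subspace is invariant for all real $h$. Its stabilizer in $GL_n(\mathbb R)$ is a closed subgroup. For small $h$, the Lie algebra $\mathfrak g$ of this subgroup contains
$$M'(h)M(h)^{-1}=A+BKM(h)^{-1}.$$
So $\mathfrak g$ contains $F=A+BK$ and $BK(M(h)^{-1}-I)$.

The rows $K(M(h)^{-1}-I)$ span all rows. Indeed, (3) gives
$$Ke^{-Ah}=\big(1-K\Gamma(-h)B\big)KM(h)^{-1}.$$
If $KM(h)^{-1}x=Kx$ for all small $h$, applying this identity to $x$ and differentiating yields $Ke^{-Ah}Fx=0$. The pair $(K,A)$ is observable, because $A$ and $F$ share no eigenvalue. Hence $Fx=0$ and $x=0$.

Thus $\mathfrak g$ contains $By$ for every row $y$. From $[F,vy]=(Fv)y-v(yF)$ and controllability, $\mathfrak g$ contains every matrix. The full matrix Lie algebra acts irreducibly on $\wedge^k\mathbb R^n$, which proves the claim.

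*Step 2: the cone.* Let $X_0$ be a product of minimal rank $k\ge1$, with $N_0$ factors, and write $\wedge^kX_0=v_0w_0^\top$. For any product $X$, including the empty one, put $\psi(X)=w_0^\top(\wedge^kX)v_0$. Since $X_0XX_0$ has rank $k$, we have $\psi(X)\ne0$.

The set $[\tau,\infty)^N$ is connected, so $\psi$ has a single sign $\epsilon_N$ on products with $N$ factors. The identity $\psi(XX_0X')=\psi(X)\psi(X')$ gives
$$\epsilon_{N+1}\epsilon_0=\epsilon_{N+1+N_0}=\epsilon_N\epsilon_1.$$
Hence $\epsilon_N=\epsilon_0\epsilon^N$ with $\epsilon=\epsilon_0\epsilon_1$.

Take the closed convex cone generated by the vectors $\epsilon^N(\wedge^kX)v_0$, where $X$ has $N$ factors. It is nonzero and invariant, and it lies in the half-space $\epsilon_0w_0^\top v\ge0$. Its span and the largest subspace it contains are both invariant. By Step 1, the cone is proper. ∎

**Proof of Theorem 2.** Repeating the cycle in (c) gives (a).

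For (a)⇒(b), take $p$ from Lemma 3. The choice $\alpha<\alpha_l$ gives $p(0)=0$. Put $r=p/s$. Subtracting the residue sums on the two sides of each $\alpha_j$, $j\ge1$, gives (b).

Now assume (b), and put $p=sr$. Since $r$ vanishes at no pole, $q_1,\dots,q_l$ are quadratic. If $l=0$, then $q_0$ is quadratic because $n\ge2$. The polynomials $p(s+\varepsilon)(1+\varepsilon s)^{n-\deg p}$ are Hurwitz of degree $n$ and tend to $p$ as $\varepsilon\downarrow0$.

Suppose (c) fails for some $\tau$. Then Lemma 4 applies to the gain of each approximant. Along a sequence $\varepsilon\downarrow0$ we may assume that $k$ is constant. We rule out every $k$.

We compute determinants in complex coordinates with $A=\operatorname{diag}(\lambda_i)$ and $A^{-1}B=\mathbf 1$, the all-ones vector. For a polynomial $\tilde p$ of degree at most $n$, let $\theta_i$ be the residue of $\tilde p(s)/(sa(s))$ at $\lambda_i$. Then $c=\tilde p(0)/a(0)+\sum_i\theta_i$. For $c\ne0$,
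$$M(h)=ER+(I-R),\qquad E=e^{Ah},\qquad R=A^{-1}(A+BK)=I-\mathbf 1\theta^\top/c.$$
For $\tilde p=p$, all $\theta_i$ are nonzero. For each approximant, $R$ is invertible. Since $I-R$ has rank one,
$$\wedge^kM(h)=(\wedge^kE)(\wedge^kR)+O\big(|\wedge^{k-1}E|\big),\qquad h\to\infty.\tag{15}$$

*Case 1: $k=n$.* For each approximant, the cone prevents $\det M(h)$ from taking both signs on $[\tau,\infty)$. However,
$$c\det M(h)=\det E\,\Big[\tilde p(0)/a(0)+\sum_i\theta_ie^{-\lambda_ih}\Big].$$
For $\tilde p=p$, the complex roots of $q_l$ dominate the bracket, so it takes both signs on $[\tau,\infty)$. The same holds for nearby approximants, a contradiction.

*Case 2: $k=1+\deg(q_0\cdots q_{j-1})$ with $q_j$ quadratic.* Fix one approximant. For some real $\gamma$ and real matrices $X\ne0$ and $Y$,
$$\wedge^kE=e^{\gamma h}\big(X\cos\beta_jh+Y\sin\beta_jh+o(1)\big).$$
The error in (15) is $o(e^{\gamma h})$, because $\alpha_j>0$. Let $h\to\infty$ along the even and then the odd multiples of $\pi/\beta_j$. We find that both $X\wedge^kR$ and its negative preserve a proper cone. Hence $X\wedge^kR=0$, which contradicts the invertibility of $R$.

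*Case 3: $k=\deg(q_0\cdots q_j)$ with $j<l$.* Let $U$ index the roots of $q_0\cdots q_j$, let $V$ index the others, and let $P_U$ be the spectral projection. For each approximant, (15) gives
$$\wedge^kM(h)/\det E_U\to T:=\wedge^k(P_UR).$$
So $\epsilon T$ preserves the cone, and therefore so does $T\wedge^kM(h)$. A map of rank at most one that preserves a proper cone has nonnegative trace. Thus
$$D(\tilde p,h):=c^2\det\big[(RM(h))_{UU}\big]\ge0\qquad(h\ge\tau).\tag{16}$$
Both $c\wedge^kR$ and $c\wedge^kM(h)$ are linear in $\tilde p$, so $D$ is a quadratic form in $\tilde p$. Hence (16) passes to the limit $p$, even if $c=0$ there.

By (b), $p$ lies in the subspace $\{\tilde p(0)=0,\ \sum_{i\in V}\theta_i=0\}$. We claim that on this subspace
$$D(\tilde p,h)=\det E_U\,\Big(\sum_{i\in V}\theta_ie^{\lambda_ih}\Big)\Big(\sum_{i\in U}\theta_ie^{-\lambda_ih}\Big).\tag{17}$$
Both sides are quadratic forms, so it suffices to treat $c=1$. Then $R^2=R$, and $R_U=I-\mathbf 1\theta_U^\top$ is the projection onto $\ker\theta_U^\top$ along $\mathbf 1$. Moreover,
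$$(RM)_{UU}=(RER)_{UU}=R_UE_UR_U+(\theta_V^\top E_V\mathbf 1)\,\mathbf 1\theta_U^\top.$$
This matrix is block diagonal for the splitting $\operatorname{span}\mathbf 1\oplus\ker\theta_U^\top$. The first block is $\theta_V^\top E_V\mathbf 1$. By the cofactor formula, the second has determinant $\det E_U\cdot\theta_U^\top E_U^{-1}\mathbf 1$. This proves (17).

For $\tilde p=p$, the two sums in (17) are dominated by the roots of $q_{j+1}$ and $q_j$, respectively. After division by a positive factor, (17) becomes
$$\cos(\beta_{j+1}h+\varphi)\cos(\beta_jh+\varphi')+o(1),$$
where neither cosine vanishes identically. Since $\beta_{j+1}>0$ and $\beta_{j+1}\ne\beta_j$, this product of cosines is a nonzero trigonometric polynomial with mean zero. So $D(p,h)<0$ for some large $h$, contradicting (16).

The three cases cover all $k$, so (c) holds. ∎

**Remark 3.** Lemma 3 gives a quick test for any controllable single-input plant. Suppose it has a simple real pole $\lambda_0>0$, no other pole has real part $\lambda_0$, and some pole lies farther to the right. Then $\tau^*<\infty$. Otherwise the residue at $\lambda_0$ would vanish, forcing $p(\lambda_0)=0$.

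### 4.2 Robustness analysis

The negative results above use no disturbance. The positive ones tolerate disturbances.

**Proposition 1.** *The designs in Theorem 1(i) and Theorem 2(c) can be run with a countdown variable. For $\dot x=Ax+Bu+d$, their inter-event times do not depend on $x(0)$ or $d$, and the loop is input-to-state stable.*

**Proof.** Let $\dot Z=-1$ and trigger when $Z=0$. Reset $Z$ to $h$ in the first design, and cyclically to $h_1,\dots,h_N$ in the second. The event times are then fixed. Over one cycle, the state is multiplied by a Schur matrix and receives a term bounded by a constant times $\sup|d|$. Within a cycle, it is bounded linearly by its value at the start of the cycle and by $\sup|d|$. ∎

## 5. Examples

### 5.1 The benchmark plant

The plant used in [1, 2, 3] is
$$A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},$$
with poles $1$ and $2$. For $K=[1\ \ {-4}]$, a guaranteed MIET of $0.009$ is reported in [1], and a waiting-time bound of $0.079$ in [6]. We show that, over all Hurwitz gains,
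$$0.99<\ln2.7\le\tau^*\le\ln(2+\sqrt2)<1.23.$$

The Hurwitz gains are $K=[2-p_2\ \ {-3-p_1}]$ with $p_1,p_2>0$. With $z=e^h$, formula (3) gives
$$-M(h)x=\begin{bmatrix}\frac12(z-1)(z-3)x_2-x_1\\ z(z-2)x_2\end{bmatrix}+(p_2x_1+p_1x_2)\begin{bmatrix}\frac12(z-1)^2\\ z(z-1)\end{bmatrix}.$$

Let $z\ge2+\sqrt2$, so that $1\le(z-1)(z-3)\le z(z-2)$. If $x$ lies in the cone $0\le2x_1\le x_2$, then so do both summands. The second coordinate is multiplied by at least $z(z-2)>4$. So every nonzero state in the cone diverges under every schedule with such intervals, which proves the upper bound.

For the lower bound, take $z=2.7$, $p_2=0.73$ and $p_1=0$. Then $M$ has trace $-1.94485$ and determinant $0.958095$, so it is Schur. It remains Schur for small $p_1>0$.

### 5.2 Plants with oscillatory modes

**Order two.** For one unstable complex pair, condition (b) holds with $r=1$. So $\tau^*=\infty$, and the assumption of real poles in Theorem 1 cannot be dropped.

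**Order three.** Let the poles be $\lambda>0$ and $\alpha\pm i\beta$, with $\alpha,\beta>0$ and $\alpha\ne\lambda$. If $\alpha>\lambda$, condition (b) fails. If $\alpha<\lambda$, the only candidates, up to scale, are $s-\lambda$, which is inadmissible, and
$$r(s)=(s-\alpha)^2+\beta^2+\gamma(s-\lambda),\qquad\gamma\in\mathbb R.$$
The latter has no zero in $\operatorname{Re}s>0$ exactly when $2\alpha\le\gamma\le(\alpha^2+\beta^2)/\lambda$. Therefore
$$\tau^*=\infty\iff\alpha<\lambda\ \text{ and }\ |\alpha+i\beta-\lambda|\ge\lambda.$$

**Odd order $n=2l+1\ge5$.** Let $q_0=s-\lambda$ with $\lambda>0$, and define $r$ by
$$\frac ra=\frac1{s-\lambda}+\varepsilon\sum_{j=1}^l\frac1{q_j}.$$
The residue conditions in (b) hold. When all $\alpha_j=0$ for $j\ge1$ and the $\beta_j>0$ are distinct, the zeros of $r$ have real part $-\varepsilon/2+O(\varepsilon^2)$. So $r$ is Hurwitz for a small $\varepsilon>0$, and it stays Hurwitz when the poles are perturbed. Hence $\tau^*=\infty$ on a nonempty open set of plants satisfying (14).

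For almost all plants in this set, the stabilizing sampling periods are nevertheless bounded over all Hurwitz gains. To see this, suppose that $M(h)$ is Schur for Hurwitz gains along a sequence $h\to\infty$. Put $E_i=e^{\lambda_ih}$ and take $p$ monic. Then
$$\det(E_iI-M(h))=\theta_i(E_i-1)\prod_{k\ne i}(E_i-E_k).$$
The left side has modulus $(1+o(1))|E_i|^n$, so
$$|\theta_i|\prod_{k\ne i}|1-E_k/E_i|\to1.$$

At the pole $\lambda$, this gives $|\theta_i|\to1$. The ratios $|\theta_i/\theta_k|$ are bounded above and below, because unit-norm polynomials of degree at most $n$ without zeros in $\operatorname{Re}s>0$ form a compact set. At the pole $\alpha_j+i\beta_j$, the product contains the factor $2|\sin\beta_jh|$ and a factor asymptotic to $e^{(\lambda-\alpha_j)h}$. Its other factors tend to $1$ or $\infty$. Hence
$$|\sin\beta_jh|=O\big(e^{-(\lambda-\alpha_j)h}\big),\qquad j=1,2.$$
This forces $\beta_1/\beta_2$ to be rational or a Liouville number, and such ratios form a null set. Outside it, cyclic schedules achieve every MIET while periodic sampling does not.

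## 6. Concluding Remarks

For single-input plants with at least two poles, all real and positive, tuning a Hurwitz gain and the trigger can raise the MIET to order $(1+\ln(H/S))/H$ and no further. For generic plants with all poles in the open right half-plane, a residue condition decides whether the MIET is freely designable.

The best constant in Theorem 1 and the exact value for the benchmark remain open. Multi-input plants, dynamic controllers and nonlinear systems are not covered, and for plants with stable modes we have only the necessary condition of Lemma 3.

## References

[1] X. Chu, N. Huang and Z. Sun. Event triggering control for dynamical systems with designable minimum inter-event time. arXiv:2002.00058, 2020.

[2] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Automat. Control*, 52(9), 2007.

[3] A. Girard. Dynamic triggering mechanisms for event-triggered control. *IEEE Trans. Automat. Control*, 60(7), 2015.

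[4] D. P. Borgers and W. P. M. H. Heemels. Event-separation properties of event-triggered control systems. *IEEE Trans. Automat. Control*, 59(10), 2014.

[5] J. Berneburg and C. Nowzari. Robust dynamic event-triggered coordination with a designable minimum interevent time. *IEEE Trans. Automat. Control*, 66(8), 2021.

[6] M. Abdelrahim, R. Postoyan, J. Daafouz and D. Nešić. Stabilization of nonlinear systems using event-triggered output feedback controllers. arXiv:1408.5738, 2014.

[7] D. Nešić, A. R. Teel and D. Carnevale. Explicit computation of the sampling period in emulation of controllers for nonlinear sampled-data systems. *IEEE Trans. Automat. Control*, 54(3), 2009.

[8] M. Abdelrahim, R. Postoyan, J. Daafouz and D. Nešić. Co-design of output feedback laws and event-triggering conditions for linear systems. arXiv:1408.6042, 2014.

[9] G. de A. Gleizer and M. Mazo Jr. Chaos and order in event-triggered control. arXiv:2201.04462, 2022.

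[10] A. Tariverdi. Robust self-triggered control approaches optimizing sampling sequences with synchronous measurements. arXiv:2511.01057, 2025.

[11] M. J. Khojasteh, P. Tallapragada, J. Cortés and M. Franceschetti. The value of timing information in event-triggered control. arXiv:1609.09594, 2016.

[12] D. J. Antunes and J. P. Hespanha. Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate. arXiv:2310.17033, 2023.

[13] N. Baloul, L. Baudouin, S. Ervedoza, T. Liard and P. Lissy. Observer-based event-triggered control of infinite-dimensional linear systems. arXiv:2610.37069, 2026.

[14] J. H. B. Kemperman. A Hurwitz matrix is totally positive. *SIAM J. Math. Anal.*, 13, 1982.

[15] O. Holtz. Hermite–Biehler, Routh–Hurwitz, and total positivity. *Linear Algebra Appl.*, 372, 2003.

[16] L. Mirkin. Some remarks on the use of time-varying delay to model sample-and-hold circuits. *IEEE Trans. Automat. Control*, 52(6), 2007.

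[17] R. E. Kalman, Y. C. Ho and K. S. Narendra. Controllability of linear dynamical systems. *Contributions to Differential Equations*, 1, 1963.

[18] T. Mejstrik and V. Yu. Protasov. Constructive solution of the common invariant cone problem. arXiv:2505.01229, 2025.

[19] L. A. B. San Martin and P. A. Tonelli. Semigroup actions on homogeneous spaces. *Semigroup Forum*, 50, 1995.
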